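# Non-Hermitian random-matrix universality in weakly perturbed kicked Ising chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamazaki, Kawabata, Kura and Ueda observed numerically that locally interacting dissipative spin chains follow one of three non-Hermitian level-spacing laws, selected by transposition symmetry. We prove this behavior for kicked Ising chains at weak coupling. For every length $L\ge3$ we choose longitudinal fields at which the chain is a Clifford circuit with equally spaced levels. We then add independent complex Gaussian fields of size proportional to $\kappa(L2^L)^{-1/2}$. As $L\to\infty$ and then $\kappa\to\infty$, the $2^L$ eigenvalues fill a thin annulus uniformly. Their local statistics, including the nearest-neighbor spacing distribution, converge in probability to those of Gaussian complex symmetric matrices (class AI$^\dagger$). This chain has spin $1/2$, nearest-neighbor couplings, one kick per period and only $L$ random parameters. Class A arises when the number of kicks per period diverges, however slowly. Class AII$^\dagger$ arises when, in addition, one extra spin is coupled to all sites. Disorder of order one is not covered.

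## I. Introduction

Level statistics are the standard test for chaos in open quantum systems [1,2]. Hamazaki, Kawabata, Kura and Ueda [3] found numerically that non-Hermitian random matrices have three bulk spacing laws, those of classes A, AI$^\dagger$ and AII$^\dagger$. They also saw all three in dissipative spin chains, although the matrices of such chains are sparse and contain little randomness. The use of these laws in many-body physics rests on that observation.

The random-matrix side has since advanced considerably. Bulk universality is known in class A for independent entries [4] and for certain deformations [5]. In the other two classes, averages of characteristic polynomials [6], the density of class AI$^\dagger$ [7] and the joint densities at finite size [8] have been computed. These results concern $N\times N$ matrices with about $N^2$ random entries, whereas a spin chain has about $\log N$.

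The closest rigorous results on chains concern unitary dynamics. They give the spectral form factor at times far below the inverse level spacing [9,10], or eigenstate thermalization in Clifford circuits whose spectra are rigid [11,12]. We know of no earlier proof of a non-Hermitian random-matrix spacing law in a locally interacting many-body system.

Here we give such a proof for the kicked Ising chain. The result describes the entire spectrum of a typical sample. Table I lists the models.

**Table I.** The three models and the Gaussian ensembles whose local statistics they attain.

| Class | $\tau$ | Kicks per period | Couplings | Ensemble |
|---|---|---|---|---|
| AI$^\dagger$ | $1$ | $1$ | nearest neighbor | complex symmetric |
| A | $0$ | slowly diverging | nearest neighbor | complex Ginibre |
| AII$^\dagger$ | $-1$ | slowly diverging | nearest neighbor and one central spin | complex self-dual |

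The result has two main restrictions. The nonrandom fields form a special pattern, and the random fields are exponentially small. They exceed the scale at which neighboring levels begin to mix by a factor $\kappa$, which diverges after $L$. A similar order of limits was used for a Hermitian one-particle model in Ref. [13].

Reference [3] explains the three laws through small blocks of a perturbation in an eigenbasis, and assumes that their entries are Gaussian. We prove this for blocks of any fixed size and control all the remaining levels. The use of Clifford circuits of maximal period and of character sums is due to Ippoliti and Long [11] and Tsuji [12]. It has a precedent in quantum cat maps [14]. Our analysis of the resulting Gaussian matrices follows the method of partial Schur decomposition and duality [4,6,7,15].

Section II defines the chains, and Sec. III states the theorem. Section IV reduces the chains to effective matrices. Section V identifies the statistics of these matrices and completes the proof, and Sec. VI concludes. The appendices contain the arithmetic and the Gaussian calculation.

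## II. Kicked Ising chains and their symmetry classes

A *standard* complex Gaussian $g$ has $\mathbb Eg=\mathbb Eg^2=0$ and $\mathbb E|g|^2=1$. A bar denotes complex conjugation, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

### A. The unperturbed chain

For $h\in\{0,1\}^L$, let $U=U_xU_z$ with

$$
U_x=e^{-\frac{i\pi}4\sum_j\sigma^x_j},\qquad U_z=e^{-\frac{i\pi}4\left(\sum_{j<L}\sigma_j^z\sigma_{j+1}^z+\sum_jh_j\sigma_j^z\right)}.
$$

Put $q=2^L$ and $n=q-1$. On the field $\mathbb F_q$, let $\psi(y)=(-1)^{\operatorname{Tr}y}$. Define operators on $\ell^2(\mathbb F_q)$ by

$$
U_t|y\rangle=|ty\rangle\quad(t\ne0),\qquad P(u,v)|y\rangle=\psi(vy)|y+u\rangle .
$$

The $P(u,v)$ are the Pauli strings, up to phases, and $U_tP(u,v)U_t^{-1}=P(tu,v/t)$.

**Lemma 1.** *Let $L\ge3$, and let $\lambda$ generate $\mathbb F_q^\times$. There are $h\in\{0,1\}^L$ and a unitary identification under which, up to phases, $U=U_\lambda$ and $\sigma_j^z=P(w_j,w_j)$. The elements $w_1,\dots,w_L$ are distinct and nonzero.*

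The proof is in Appendix A. We fix such an $h$ for each $L$ and drop the overall phase of $U$. The eigenvectors of $U$ are $|0\rangle$ and the multiplicative characters of $\mathbb F_q$. Its eigenvalues are the $n$th roots of unity, and only $1$ is repeated.

### B. Random fields

The Floquet operator with $k$ kicks per period is

$$
F=Ue^{V_{k-1}}\cdots Ue^{V_0},\qquad V_s=\frac{2\pi i\kappa}{\sqrt{nLk}}\sum_{j=1}^L\sigma_j^z\otimes G_{s,j}. \tag{1}
$$

The imaginary parts of the fields describe gain and loss. We consider three cases.

* **Class AI$^\dagger$.** Here $k=1$, and the $G_{0,j}$ are independent standard complex Gaussians.
* **Class A.** Here $k=k_L$ is any sequence of powers of two with $k_L\to\infty$ and $k_L^2\le L$. The $G_{s,j}$ are independent standard complex Gaussians.
* **Class AII$^\dagger$.** Here $k$ is as in class A, and the $G_{s,j}$ are $2\times2$ matrices acting on one extra spin. For $s<k/2$, the entries of $\sqrt2\,G_{s,j}$ are independent standard complex Gaussians. The remaining fields are $G_{k-1-s,j}=\sigma^yG_{s,j}^T\sigma^y$.

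The unitary $\tilde U=U_z^{1/2}UU_z^{-1/2}$ is symmetric, and $F$ is similar to $\tilde U^{1/2}e^{V_{k-1}}\tilde U\cdots\tilde Ue^{V_0}\tilde U^{1/2}$. This matrix is symmetric in the first case and self-dual in the third. We always count Kramers pairs once, so that there are $q$ eigenvalues in every case.

## III. Level-spacing distributions

### A. Gaussian ensembles

For $\tau\in\{1,0,-1\}$, let $X$ be a centered circular Gaussian $N\times N$ matrix with

$$
\mathbb E\,X_{ab}\bar X_{cd}=\delta_{ac}\delta_{bd}+\tau\,\delta_{ad}\delta_{bc}. \tag{2}
$$

Let $B=1$ for $\tau=0,1$, and $B=J:=1\otimes i\sigma^y$ for $\tau=-1$. The matrices $B^{-1}X$ form the three Gaussian ensembles of Ref. [3].

Proposition 5 below shows that their eigenvalues near $\sqrt N z_0$, for any $|z_0|<1$, converge to a simple stationary point process that does not depend on $z_0$. We normalize it to unit density and call it $\Xi_\tau$. Its Palm version $\Xi_\tau^0$ is the process seen from one of its points. The universal spacing law $p_\tau$ is the law of the distance from $0$ to the nearest other point of $\Xi_\tau^0$. Reference [3] rescales this law to have mean one.

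### B. Main result

Write the eigenvalues of $F$ as $e^{2\pi i\zeta_\alpha/n}$. Let $\mathcal Z$ be the $n$-periodic configuration of all the points $\zeta_\alpha+n\mathbb Z$. Set

$$
\ell=\sqrt{2\pi}\,\kappa,\qquad y_\alpha=\frac{\operatorname{Im}\zeta_\alpha}{\pi\kappa^2},\qquad \xi_\alpha=\frac{\mathcal Z-\zeta_\alpha}{\ell}.
$$

Configurations carry the vague topology.

**Theorem.** *Take any of the three models (1), with $h$ as in Lemma 1. For every bounded continuous $f$ and every $\delta>0$,*

$$
\lim_{\kappa\to\infty}\limsup_{L\to\infty}\mathbb P\left(\left|\frac1{2^L}\sum_\alpha f(y_\alpha,\xi_\alpha)-\frac12\int_{-1}^1\mathbb Ef(y,\Xi_\tau^0)\,dy\right|>\delta\right)=0 .
$$

*In particular, in the same limit, the empirical distribution of the nearest-neighbor spacings of $\mathcal Z/\ell$ converges in probability to $p_\tau$.*

The density is uniform, so no unfolding is needed. The annulus is about $\kappa$ spacings thick, which is why its statistics become two-dimensional. The theorem also covers other local observables, such as complex spacing ratios.

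There is a static version. For $k=1$, write $F=\mathsf w_{2L}\cdots\mathsf w_1$, with the diagonal gates ordered from left to right and then the kicks from right to left. Let one particle hop in one direction around a ring folded along the chain:

$$
H_{\rm ring}=\sum_{t\in\mathbb Z_{2L}}|t+1\rangle\langle t|\otimes\mathsf w_t .
$$

This is a one-way variant of the periodic clock of Refs. [10,11], and it is geometrically local. Since $\det(E-H_{\rm ring})=\det(E^{2L}-F)$, its logarithmic spectrum is $\mathcal Z$ up to scale. It therefore has class AI$^\dagger$ statistics in the same limit.

## IV. Effective matrices for neighboring levels

### A. Matrix elements of the perturbation

Choose $a$ uniformly in $\mathbb Z_n$, independently of the fields. Expectations include this choice. For $|b|<n/2$, let $\Pi_b$ be the spectral projection of $U^k$ for the eigenvalue $e^{2\pi i(a+b)/n}$. We write $Y_{bc}=\Pi_bY\Pi_c$.

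Since $k$ is coprime to $n$, the $\Pi_b$ are also the spectral projections of $U$. Since $\tilde U$ is a symmetric unitary, we may choose the phases of the nondegenerate eigenvectors so that

$$
x^j_{bc}=\sqrt n\,\langle b|\sigma_j^z|c\rangle
$$

is real and symmetric in $b,c$. We set it to zero when a degenerate level occurs.

**Lemma 2.** *Uniformly in $b,c,b',c'$, as $L\to\infty$,*

$$
\frac1L\sum_jx^j_{bc}x^j_{b'c'}\longrightarrow\mathbf 1\big[\{b,c\}=\{b',c'\}\big]\quad\text{in mean square}.
$$

Put $\sigma_j^z(s)=U^{-s}\sigma_j^zU^s$ and

$$
\hat W=\sqrt{\frac n{Lk}}\sum_{s,j}\sigma_j^z(s)\otimes G_{s,j}.
$$

Let $\chi_*$ be the character with $\chi_*(\lambda^k)=e^{2\pi i/n}$. Then $\chi_*(\lambda)=e^{i\theta}$, where

$$
\theta=\frac{2\pi}k\Big(m_0+\frac1n\Big),\qquad\gcd(m_0,k)=1. \tag{3}
$$

After a further diagonal change of phases, with $t_s=s-(k-1)/2$,

$$
\hat W_{bc}=(Lk)^{-1/2}\sum_{s,j}e^{i\theta t_s(c-b)}\,x^j_{bc}\,G_{s,j}.
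$$

Given $a$, this array is Gaussian. When $k\to\infty$, Eq. (3) gives $k^{-1}\sum_se^{2i\theta t_s(c-b)}\to0$ for fixed $c\ne b$. By Lemma 2, every fixed block of $\hat W$ thus converges in law to the corresponding block of an array $W$ indexed by $\mathbb Z$:

* For $\tau=1$, $W$ is symmetric, with independent standard entries on and above the diagonal.
* For $\tau=0$, all entries of $W$ are independent and standard.
* For $\tau=-1$, $\sqrt2JW$ is antisymmetric, with independent standard entries above the diagonal.

Lemma 2 is uniform in its indices, so two independent choices of $a$ give independent limits.

Distant levels cannot simply be ignored, because $\sum_d1/|d|$ diverges. To control them, put

$$
\rho_d=\frac1{1+|d|},\qquad c_d(\zeta)=\frac\pi n\cot\frac{\pi(\zeta-d)}n .
$$

**Lemma 3.** *For $w\ge2$, let $I$ be the set of levels with $w<|d|\le w^2$. Uniformly in $L,w,b,b'$, we have $\mathbb E\|\hat W_{bb'}\|^2\le C$ and*

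$$
\mathbb E\Big\|\sum_{d\in I}\rho_d\hat W_{bd}(\hat W_{b'd})^\dagger\Big\|^2\le\frac Cw+C\delta_{bb'}\log^2w,\qquad
\mathbb E\Big\|\sum_{d\in I}c_d(0)\hat W_{bd}\hat W_{db'}\Big\|^2\le\frac Cw .
$$

Both lemmas are proved in Appendix A. By Wick's theorem, the bounds of Lemma 3 also hold for $W$ and its truncations, with $c_d(\zeta)=1/(\zeta-d)$.

### B. Elimination of distant levels

Let $H_m$ be the restriction of $\operatorname{diag}(b)+\kappa W$ to $|b|\le m$.

**Proposition 4.** *Fix $\kappa$. As $m\to\infty$, the spectrum of $H_m$ converges in law to a point process $\Theta_\kappa$. For independent uniform $a,a'$, the pair $(\mathcal Z-a,\mathcal Z-a')$ converges in law, as $L\to\infty$, to two independent copies of $\Theta_\kappa$.*

*Proof.* Write $F=U^kE$, where $E$ is the ordered product of the operators $\exp(U^{-s}V_sU^s)$. Put $\mathcal V=\frac n{i\pi}(E-1)(E+1)^{-1}$. The points of $\mathcal Z-a$ are the zeros of

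$$
\det\Big[\operatorname{diag}\Big(\tfrac n\pi\sin\tfrac{\pi(\zeta-b)}n\Big)-\operatorname{diag}\Big(\cos\tfrac{\pi(\zeta-b)}n\Big)\mathcal V\Big]. \tag{4}
$$

We use the weighted norm $|Y|_\rho=\|\rho^{1/2}Y\rho^{1/2}\|_{\rm op}$.

The leading term of $\mathcal V$ is $\kappa\hat W$. With probability tending to one, the terms of third and higher order have operator norm at most $L^Cn^{-1/2}$. The second-order term is a sum of commutators. It consists of at most $L^C$ strings $\sigma_j^z(s)\sigma_{j'}^z(s')$ with $s\ne s'$, with coefficients at most $L^C$. None of these strings is a multiple of the identity. By Eq. (A2), each has $\mathbb E|\cdot|_\rho^2\le CL^2/n$. Hence, with probability tending to one,

$$
|\mathcal V-\kappa\hat W|_\rho\le n^{-1/3}. \tag{5}
$$

Restrict $\zeta$ to a fixed disk. Choose $w_0$ large in terms of this disk and $\kappa$, and set $w_{i+1}=w_i^2$. For $w=w_i$, let $I$ be as in Lemma 3, and let $<$ denote the levels $|b|\le w$. Apply Markov's inequality to Hilbert–Schmidt norms, using $\|Y\|_{\rm op}^4\le\|YY^\dagger\|^2$ for the middle bound. Lemma 3 gives

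$$
|\hat W_{\{|b|\le w^2\}}|_\rho\le w^{1/32},\qquad|\hat W_{II}|_\rho\le w^{-1/5},\qquad|\hat W_{<I}\,c(0)\,\hat W_{I<}|_\rho\le w^{-1/4}, \tag{6}
$$

except with probability $Cw^{-1/16}\log^2w$. Thus (6) holds at all scales, except with a probability that tends to zero as $w_0\to\infty$, uniformly in $L$.

Eliminating $I$ by a Schur complement replaces an effective perturbation $Y$ by

$$
\mathcal R_w(Y)=Y_{<<}+Y_{<I}\,c(\zeta)\big(1-Y_{II}c(\zeta)\big)^{-1}Y_{I<}.
$$

On $I$ we have $|c_d(\zeta)|\le C\rho_d$ and $|c_d(\zeta)-c_d(0)|\le C\rho_d^2$. By (6), the inverse exists on the ball $|Y-\kappa\hat W|_\rho\le w^{-1/4}$. On that ball, $\mathcal R_w$ is Lipschitz with constant $Cw^{1/16}$. Moreover,

$$
|\mathcal R_w(\kappa\hat W)-\kappa\hat W_{<<}|_\rho\le Cw^{1/16-1/5}.
$$

So $\mathcal R_w$ maps the ball into $|Y-\kappa\hat W_{<<}|_\rho\le w^{-1/8}$, which is the ball for the next smaller scale. Starting from (5), we can therefore eliminate all levels with $|b|>w_0$. No zero of (4) in the disk is gained or lost.

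Now compare this with the elimination that starts from the truncation of $\kappa\hat W$ to $|b|\le w_i$. The two effective matrices differ by at most $w_i^{-1/8}$ at scale $w_i$. At scale $w_0$ they differ by at most

$$
C^i(w_0\cdots w_{i-1})^{1/16}w_i^{-1/8}\le C^iw_i^{-1/16}. \tag{7}
$$

This tends to zero as $i\to\infty$, uniformly in $L$ and $\zeta$.

The same estimates hold for $H_m$. On the event (6) for $W$, its reduced determinant at scale $w_0$ thus has an analytic limit. The limit is almost surely not identically zero. Indeed, the limiting effective matrix is $\kappa W_{<<}$ plus a function of the other entries, and $W_{<<}$ has a density.

For fixed $i$, the truncated problem of the chain converges in law to that of $H_{w_i}$, by Sec. IV A. This holds jointly at $a$ and $a'$, with independent limits. Equation (7) and Hurwitz's theorem give both assertions, on letting $i\to\infty$ and then $w_0\to\infty$. ∎

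## V. Universality of the effective matrices

### A. Deformed Gaussian ensembles

Let $X$ and $B$ be as in Sec. III A, and let $A$ be deterministic. Assume $A^T=\tau A$ if $\tau=\pm1$, and that $A$ is diagonal if $\tau=0$. Suppose that $R=(u+A^\dagger A)^{-1}$ has $\operatorname{tr}R=1$ for some $u>0$. Define

$$
\mu=\operatorname{tr}RA^\dagger B,\quad\alpha=u\operatorname{tr}R^2,\quad\beta=u\operatorname{tr}RB^\dagger\bar RB,\quad\gamma=\sqrt u\operatorname{tr}R^2A^\dagger B,\quad\varrho=\beta+\frac{|\gamma|^2}\alpha .
$$

**Proposition 5.** *Suppose that $u\to\infty$, that $\alpha$ and $\beta$ are bounded away from zero, and that $\mu=O(\sqrt u)$. Multiply the zeros of $\det(X+A-zB)$ by $\sqrt{\varrho/\pi}$ if $\tau=0,1$, and by $\sqrt{\varrho/2\pi}$ if $\tau=-1$. They converge in law to a simple stationary process $\Xi_\tau$ of unit density, which depends only on $\tau$.*

The proof is in Appendix B. No bound on $N/u$ or on $\|A\|_{\rm op}$ is needed. The choice $A=-\sqrt Nz_0B$ has $\varrho=1$ and gives the statement in Sec. III A.

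### B. Application to the effective matrices

**Proposition 6.** *For $|y|<1$, the process $(\Theta_\kappa-i\pi\kappa^2y)/\ell$ converges in law to $\Xi_\tau$ as $\kappa\to\infty$.*

*Proof.* It suffices to treat $H_m$, with $m=m(\kappa)$ growing sufficiently fast. Put $\kappa'=\kappa$ for $\tau=0$ and $\kappa'=\kappa/\sqrt2$ otherwise. Let $d=\operatorname{diag}(b/\kappa')$. In law,

$$
B(H_m/\kappa'-z)=X+A_z,\qquad A_z=B(d-z)+W'.
$$

Here $W'=0$ unless $\tau=1$. For $\tau=1$, $W'$ is an independent symmetric matrix with standard entries above the diagonal and zeros on it. We apply Proposition 5 at $z=i\pi\kappa^2y/\kappa'$, conditionally on $W'$.

For $z=O(\kappa)$ and $w\asymp\kappa$, Riemann sums give

$$
S_w:=\sum_b\frac1{w^2+|d_b-z|^2}=\frac{\pi\kappa'}{\sqrt{w^2+(\operatorname{Im}z)^2}}+o(1),\qquad
\sum_b\frac{\overline{d_b-z}}{w^2+|d_b-z|^2}=iS_w\operatorname{Im}z+o(\kappa).
$$

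For $\tau=0,-1$, these formulas and their derivatives give $u\asymp\kappa^2$, $\mu=O(\kappa)$, $\alpha=\beta\to(1-y^2)/2$ and $\varrho\to1/2$.

For $\tau=1$, take $\eta\asymp\kappa$ and $R=(\eta^2+A_z^\dagger A_z)^{-1}$. Consider

$$
G=\begin{pmatrix}-i\eta&A_z\\A_z^\dagger&-i\eta\end{pmatrix}^{-1}.
$$

Its diagonal blocks have trace $i\eta\operatorname{tr}R$, and its lower left block has trace $\mu$. Put $\vartheta=\mathbb E\operatorname{tr}R$ and $w=\eta(1+\vartheta)$. Let $G_0$ be the same matrix with $W'=0$ and with $w$ in place of $\eta$. Gaussian integration by parts gives

$$
\mathbb EG=G_0+G_0\,\mathbb E\big[(i\eta(\operatorname{tr}R-\vartheta)+\mathcal E)G\big].
$$

The matrix $\mathcal E$ consists of transposes and diagonal parts of blocks of $G$, so $\|\mathcal E\|_{\rm op}\le3/\eta$.

The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}R\le C\vartheta/\eta^4$ and $\operatorname{Var}\mu\le C\vartheta/\eta^2$. Also $\|G\|^2=2\operatorname{tr}R$ and $\|G_0\|\le C$. Hence each block of $\mathbb EG-G_0$ has trace $O((1+\vartheta)/\eta)$, and

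$$
\frac\vartheta{1+\vartheta}=S_w+O(\kappa^{-2}).
$$

Since $S_w\le C/(1+\vartheta)$, the number $\vartheta$ is bounded. The left side increases in $\vartheta$ and the right side decreases, so the limit is unique. Measure $z,\eta,\mu$ in units of $\pi\kappa'$. The limits in probability are

$$
\operatorname{tr}R\to\frac{\sqrt{1-t^2}}\eta,\qquad\mu\to it,\qquad\text{where }\operatorname{Im}z=t+\frac{\eta t}{\sqrt{1-t^2}} .
$$

In these units, the first and second derivatives of $\operatorname{tr}R$ and $\mu$ are bounded by $C\operatorname{tr}R$. The convergence is therefore locally uniform and extends to first derivatives.

At our point $\operatorname{Im}z=2y$, and the condition $\operatorname{tr}R=1$ gives $t=y$ and $\eta=\sqrt{1-y^2}$. With $u=\eta^2$ we have $\alpha=-u\partial_u\operatorname{tr}R$, $\beta=-\partial_{\bar z}\mu$ and $\gamma=-\sqrt u\,\partial_u\mu$. These identities yield

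$$
\alpha\to\frac{1-y^2}{2-y^2},\qquad\beta\to\frac{1-y^2}{2(2-y^2)},\qquad\frac{|\gamma|^2}\alpha\to\frac{y^2}{4(2-y^2)},\qquad\varrho\to\frac14 .
$$

Proposition 5 now applies in all three classes. In each, the density in the variable $\zeta=\kappa'z$ is $1/(2\pi\kappa^2)=\ell^{-2}$. ∎

### C. Proof of the theorem

We may assume $0\le f\le1$. Let $\phi\ge0$ be a continuous function on $\mathbb C$ with compact support and integral one. Define the continuous functional

$$
\Phi_y(\xi)=\sum_{v\in\xi}\phi(v)\,f\Big(y+\frac{\ell\operatorname{Im}v}{\pi\kappa^2},\,\xi-v\Big).
$$

Uniformly in $\zeta$, a Riemann sum gives

$$
\sum_{a\in\mathbb Z}\frac12\int_{-1}^1\phi\Big(\frac{\zeta-a-i\pi\kappa^2y}\ell\Big)dy\le1+o(1)\qquad(\kappa\to\infty).
$$

For any $K>0$, it follows that

$$
\frac{1+o(1)}n\sum_\alpha f(y_\alpha,\xi_\alpha)\ge\frac12\int_{-1}^1\frac1n\sum_{a\in\mathbb Z_n}\min\Big\{K,\Phi_y\Big(\frac{\mathcal Z-a-i\pi\kappa^2y}\ell\Big)\Big\}dy .
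$$

By Proposition 4, the right side converges in mean square, as $L\to\infty$, to its expectation under $\Theta_\kappa$. Next let $\kappa\to\infty$, using Proposition 6, and then $K\to\infty$. By the definition of the Palm law, the limit is $\frac12\int_{-1}^1\mathbb Ef(y,\Xi^0_\tau)\,dy$.

This proves the lower bound. Since $q/n\to1$, the same argument for $1-f$ proves the upper bound. Finally, the nearest-neighbor distance is continuous at almost every realization of $\Xi_\tau^0$, which gives the statement about spacings. ∎

## VI. Conclusion

We have shown that a nearest-neighbor chain of $L$ spins with $L$ weak random fields has the class AI$^\dagger$ spacing law throughout its spectrum of $2^L$ levels. Modulating the fields in time gives class A, and a time-symmetric coupling to an extra spin gives class AII$^\dagger$. In these models, transposition symmetry selects the law as proposed in Ref. [3].

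The fields that suffice are so weak that they leave the dynamics unchanged over times polynomial in $L$. Level statistics alone can therefore say little about such times, a caution also raised in Ref. [16].

Our proof gives no rate at which $\kappa$ may grow with $L$. Disorder of order one, classes A and AII$^\dagger$ with a fixed number of kicks, and the particular Hamiltonians and Lindbladians simulated in Ref. [3] remain open.

## Appendix A: Arithmetic of the chain

### 1. Proof of Lemma 1

Label Pauli strings, up to phases, by $(x,z)\in\mathbb F_2^L\times\mathbb F_2^L$. Conjugation by $U_z$ maps $z$ to $z+Kx$. Here $K$ is symmetric and tridiagonal, with off-diagonal entries $1$ and a diagonal that $h$ can set arbitrarily. Conjugation by $U_x$ maps $x$ to $x+z$. Thus $U$ acts by

$$
\begin{pmatrix}1+K&1\\K&1\end{pmatrix}.
$$

The element $\lambda+\lambda^{-1}$ has degree $L$ over $\mathbb F_2$. Otherwise it would lie in a subfield of index two, and $\lambda$ would have order at most $\sqrt q+1<n$.

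By a theorem of Mesirov and Sweet [17], every irreducible polynomial over $\mathbb F_2$ is the characteristic polynomial of a tridiagonal matrix with off-diagonal entries $1$. Choose $h$ accordingly. We may then identify $\mathbb F_2^L$ with $\mathbb F_q$ so that $K$ is multiplication by $\lambda+\lambda^{-1}$. Since $K$ is symmetric, the dot product is $\operatorname{Tr}(cxz)$ for some $c\ne0$.

The displayed matrix has eigenvalues $\lambda^{\pm1}$ over $\mathbb F_q$, and the axis $x=0$ is not an eigenline. Every element of $\mathbb F_q$ is a square. We can therefore scale eigencoordinates $(u,v)$ so that this axis is $u=v$ and the commutation form is $\operatorname{Tr}(uv'+u'v)$.

By the finite Stone–von Neumann theorem, a unitary maps the Pauli strings to the $P(u,v)$, up to phases. The operator $UU_\lambda^{-1}$ commutes with all of them up to signs, so it is a multiple of one of them. Since $\lambda\ne1$, conjugation by a further Pauli string removes this factor. ∎

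### 2. Proof of Lemma 2

The projection onto the character $\chi$ is $n^{-1}\sum_t\bar\chi(t)U_t$, and $\Pi_b$ corresponds to $\chi=\chi_*^{a+b}$. Matrix elements of $P(w,w)$ between characters have the form

$$
n^{-1}\sum_y\chi(y+w)\bar\chi'(y)\psi(wy).
$$

By Weil's bound they are $O(q^{-1/2})$, and so are those involving $|0\rangle$. Thus the $x^j_{bc}$ are bounded, and the values of $a$ that involve the degenerate level are negligible. Direct summation over $a$ gives $\mathbb E(x^j_{bc})^2=1+O(1/n)$.

It remains to prove, for $i\ne j$, that

$$
\mathbb E\,x^i_{bc}x^j_{bc}x^i_{b'c'}x^j_{b'c'}=\mathbf 1\big[\{b,c\}=\{b',c'\}\big]+O(q^{-1/2}). \tag{A1}
$$

We have $x^i_{bc}x^j_{bc}=n\operatorname{tr}(\Pi_b\sigma_i^z\Pi_c\sigma_j^z)$. Put $t=t_1t_2$. For $t\ne1$, the monomial matrix below has one fixed point, and

$$
\operatorname{tr}\big(U_{t_1}P(w_i,w_i)U_{t_2}P(w_j,w_j)\big)=\psi\Big(\frac{t(w_i+w_j)^2+w_iw_j(t_1+t_2)}{1+t}\Big).
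$$

For $t=1$ the trace vanishes, because $w_i\ne w_j$.

Let $\eta_1=\chi_*^{-b}$, $\eta_2=\chi_*^{-c}$ and $v=w_iw_j$. By Parseval's identity in $a$, the left side of (A1) equals $n^{-2}\sum_{t\ne0,1}k_{bc}(t)\overline{k_{b'c'}(t)}+O(1/n)$, where

$$
k_{bc}(t)=(\eta_1\eta_2)\Big(\frac{1+t}v\Big)\operatorname{Kl}\Big(\frac{v^2t}{(1+t)^2}\Big),\qquad
\operatorname{Kl}(x)=\sum_{x_1x_2=x}\eta_1(x_1)\eta_2(x_2)\psi(x_1+x_2).
$$

We use two published facts.

* Up to sign, $\operatorname{Kl}$ is the trace function of a geometrically irreducible lisse sheaf of rank two and weight one on $\mathbb G_m$. At $0$ it is tame, with characters $\eta_1,\eta_2$. At $\infty$ both breaks equal $1/2$ [18, Theorems 4.1.1 and 7.4.1].
* Let $k,k'$ be trace functions of geometrically irreducible sheaves of weight one and bounded conductor. Then $\sum k\bar k'=O(q^{3/2})$ if the sheaves are not geometrically isomorphic, and $\sum|k|^2=q^2+O(q^{3/2})$ [19].

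The map $t\mapsto v^2t/(1+t)^2$ is separable of degree two. It is unramified at $0$ and wildly ramified over $\infty$. If the pullback of the Kloosterman sheaf were reducible, that sheaf would be isomorphic to its twist by the quadratic character of the cover. This is impossible, since the twist has breaks at least $1$ at $\infty$.

The sheaf of $k_{bc}$ is therefore geometrically irreducible, and its conductor is bounded. Its tame characters at $t=0$ determine $\{b,c\}$. Equation (A1) follows. ∎

### 3. Proof of Lemma 3

For a Pauli string $P$, put $P[t]=U_tPU_t^{-1}$. Then

$$
\Pi_bP\Pi_c=\Pi_b\,\frac1n\sum_t\chi_*^{c-b}(t)P[t].
$$

The sum does not depend on $a$. For any such operator $Y$ we have $\mathbb E\|\Pi_bY\|^2=\|Y\|^2/n$. If $P$ is not a multiple of the identity, the strings $P[t]$ are distinct, hence orthogonal. Therefore

$$
\mathbb E\|P_{bc}\|^2=q/n^2. \tag{A2}
$$

This gives the first bound of the lemma.

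Next let $P=\sigma_j^z(s)$ and $P'=\sigma_{j'}^z(s')$. For coefficients $e_d$, put $\hat e(x)=\sum_de_d\chi_*^d(x)$. Then

$$
\sum_de_dP_{bd}P'_{db'}=\Pi_b\,\frac1{n^2}\sum_{t,t'}\hat e(t/t')\chi_*^{-b}(t)\chi_*^{b'}(t')\,P[t]P'[t'] .
$$

The labels of $P[t]$ and $P'[t']$ run over the hyperbolas $uv=w_j^2$ and $uv=w_{j'}^2$. A hyperbola meets a nontrivial translate of another in at most two points. Hence every nonidentity string occurs at most twice in the sum. By Parseval's identity, these strings contribute at most $Cn^{-2}\sum_d|e_d|^2$ to the mean square.

The identity occurs only if $j=j'$ and $t/t'=\lambda^{s-s'}$. Up to a phase, it contributes $n^{-1}\delta_{bb'}\hat e(\lambda^{s-s'})\Pi_b$.

Now multiply by $n/(Lk)$ and by $G_{s,j}G_{s',j'}$ or $G_{s,j}G_{s',j'}^\dagger$, and sum. Each $G$ is correlated with at most one other. By Wick's theorem, the variance over the fields is at most $C$ times the sum of the squared coefficients. The mean vanishes for $GG'$ and has at most $2Lk$ terms for $GG'^\dagger$. The nonidentity strings thus contribute $C\sum_d|e_d|^2\le C/w$ in both cases.

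For $e_d=\rho_d$ we have $|\hat e|\le C\log w$, so the identity contributes $C\delta_{bb'}\log^2w$.

For $e_d=c_d(0)$, oddness gives $\hat e(1)=0$. By (3) and Abel summation, $|\hat e(\lambda^{s-s'})|\le Ck/w$ for $s\ne s'$. The identity then contributes at most $Ck^2/(Lw^2)\le C/w^2$. ∎

## Appendix B: Proof of Proposition 5

We first take $\tau=\pm1$. Note that $\bar R=(u+AA^\dagger)^{-1}$. The numbers $\alpha,\beta,\gamma$ and $\omega=\operatorname{tr}(RA^\dagger B)^2$ have modulus at most one, so we may assume that they converge. Put $\omega'=\omega-\gamma^2/\alpha$.

We compute the $l$th factorial moment measure. Let $r=l$ for $\tau=1$ and $r=2l$ for $\tau=-1$. Let $\mathcal M$ be the space of $r\times r$ matrices with $M^T=\tau M$. Its complex dimension is $D=r(r+\tau)/2$. Constants $c_r$ depend only on $r$ and $\tau$.

### 1. Kac–Rice formula

Put $Y=X+A$. Almost surely, sets of $l$ eigenvalues correspond bijectively to the $r$-dimensional invariant subspaces of $B^{-1}Y$ on which the bilinear form $B$ is nondegenerate. For an orthonormal frame $Q$ with complement $Q_\perp$, set

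$$
S=Q^TBQ,\qquad M=Q^TYQ,\qquad T=S^{-1}M.
$$

The span of $Q$ is invariant exactly when $Q_\perp^T(YQ-BQT)=0$. At a zero, the derivative of this expression in the direction $Q_\perp V$ is

$$
V\mapsto Q_\perp^T(1-BQS^{-1}Q^T)(YQ_\perp V-BQ_\perp VT).
$$

At a zero we also have $Q^TY=T^TQ^TB$ and $T^TS=ST$. Let $z_1,\dots,z_r$ be the eigenvalues of $T$, with multiplicity. Triangularizing $T$ gives the Jacobian

$$
\mathcal J=\prod_{j=1}^r\det Q_\perp^T\big(X+A-z_jB-BQK_jQ^TB\big)Q_\perp,\qquad K_j=(T-z_j)S^{-1}.
$$

The block $Q_\perp^TXQ_\perp$ is independent of $XQ$, and at a zero $XQ=\Delta:=BQT-AQ$. For a continuous test function $f$ of compact support, the Kac–Rice formula [20] gives

$$
\mathbb E\sum_{l\text{-sets}}f=c_r\int\frac{dQ}{\pi^{rN}}\,\delta(Q^\dagger Q-1)\int_{\mathcal M}dM\,f(T)\,e^{-\|\Delta\|^2+\frac12\|Q^T\Delta\|^2}\,\mathbb E|\mathcal J|^2. \tag{B1}
$$

From now on, the $z_j$ lie in a fixed compact set. We rescale by

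$$
\hat S=\sqrt u\,S,\qquad\hat M=\sqrt u\,M,\qquad\hat K_j=K_j/\sqrt u,\qquad\Gamma=\sqrt u\,(Q^\dagger Q-1).
$$

Let $\mathbf m_j$ be the vector of all minors of $\hat K_j$, including the empty minor, and put $\varpi=\prod_j\|\mathbf m_j\|$. Let $\mathbf P$ be the law under which the columns of $Q$ are independent circular Gaussians of covariance $R$.

### 2. Average of the Jacobian

Put

$$
\Omega=1_r\otimes\begin{pmatrix}0&1\\-\tau&0\end{pmatrix},\qquad Z=\operatorname{diag}(z_j)\otimes1_2 .
$$

Write $\mathcal J$ and $\bar{\mathcal J}$ as Berezin integrals over $\theta$ and $\theta'$, each with $2rN$ components.

Let $\Phi$ have density proportional to $e^{-\|\Phi\|^2/2}$ on the real algebra of $2r\times2r$ matrices with $\bar\Phi=\Omega^T\Phi\Omega$. This algebra is quaternionic for $\tau=1$ and real for $\tau=-1$. We have $\mathbb E\Phi_{ij}\Phi_{i'j'}=\Omega_{ii'}\Omega_{jj'}$. Comparing the quartic exponents gives the duality

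$$
\mathbb E_X\,e^{\frac12\theta^T(X\otimes\Omega)\theta+\frac12\theta'^T(X\otimes\Omega)^\dagger\theta'}=\mathbb E_\Phi\,e^{\theta^T(1\otimes\Phi)\theta'} .
$$

Thus $\mathbb E|\mathcal J|^2$ is the $\Phi$-average of a Gaussian Berezin integral with matrix

$$
\mathcal H=\begin{pmatrix}\mathbf A&\Phi\\-\Phi^T&\mathbf A^\dagger\end{pmatrix},\qquad\mathbf A=A\otimes\Omega-B\otimes Z\Omega,
$$

and two insertions. The restriction to $Q_\perp$ inserts all components of $p=Q^\dagger\theta$ and $p'=Q^T\theta'$. The terms containing $K_j$ insert a polynomial in $\tilde p=Q^TB\theta$ and $\tilde p'=Q^\dagger\bar B\theta'$. Its coefficients are products of minors of the $K_j$ and their conjugates.

Let $\mathcal H_0$ be $\mathcal H$ at $Z=0$, and let $\varphi_1,\dots,\varphi_{2r}$ be the singular values of $\Phi$. The matrix $\mathcal H_0^\dagger\mathcal H_0$ is block diagonal. With the Berezin measure positively oriented,

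$$
e^{-\|\Phi\|^2/2}\operatorname{Pf}\mathcal H_0=\prod_ie^{\mathcal L(\varphi_i^2)/2},\qquad\mathcal L(v)=\log\det(v+A^\dagger A)-v .
$$

The function $\mathcal L$ is concave, with $\mathcal L'(u)=0$ and $\mathcal L''(u)=-\alpha/u$. Also $\mathcal L''\le-\alpha/(4u)$ on $(0,2u]$. Define $\mu(v)=\operatorname{tr}(v+A^\dagger A)^{-1}A^\dagger B$. Then $|\mu(v)-\mu|\le|v-u|/(2\sqrt v)$.

*Away from the saddle.* Suppose some $\varphi_i^2\notin[u/2,2u]$. A Berezin integral with $2j$ inserted linear forms of norm at most one is bounded by a principal Pfaffian in some orthonormal basis. For any $t>0$, it is therefore at most

$$
(t\sqrt u)^{-j}\det(t^2u+\mathcal H^\dagger\mathcal H)^{1/4}.
$$

By concavity of $\log\det$ and the bound on $\mu(v)$, replacing $\mathcal H$ by $\mathcal H_0$ here costs at most a factor $e^{C_t(\sqrt u+\|\Phi\|)}$. Fix $t$ small. The bounds on $\mathcal L$ then show that this region contributes $O(e^{-cu}\varpi^2)$ on the scale of (B2) below.

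*Near the saddle.* Write $\Phi=g(\sqrt u+h)$, with $g$ unitary and $h$ Hermitian in the algebra. The group $\mathcal G$ of such $g$ has dimension $r(2r+\tau)$, and $h$ has dimension $2r^2-\tau r$. The Jacobian of this decomposition is asymptotic to $c_ru^{\dim\mathcal G/2}$. The weight tends to $e^{r\mathcal L(u)-\alpha\operatorname{tr}h^2}$. At $h=0$,

$$
\mathcal H_0^{-1}=\begin{pmatrix}RA^\dagger\otimes\Omega^T&-\sqrt u\,R\otimes\bar g\\\sqrt u\,\bar R\otimes g^\dagger&\bar RA\otimes\Omega\end{pmatrix}.
$$

Throughout this region, $\|\mathcal H_0^{-1}\|\le C$ and $\|\mathcal H_0^{-1}\|_{\rm op}\le C/\sqrt u$. We can therefore expand $\frac12\operatorname{tr}\log(\mathcal H_0^{-1}\mathcal H)$ to second order in $Z$. Using $\mu'(u)=-\gamma/\sqrt u$, we get

$$
\log\frac{\operatorname{Pf}\mathcal H}{\operatorname{Pf}\mathcal H_0}=-2\operatorname{Re}(\mu\operatorname{tr}T)+\operatorname{tr}h(\gamma g^\dagger Zg+\bar\gamma\bar Z)-\operatorname{Re}(\omega\operatorname{tr}T^2)+\frac\beta2\operatorname{tr}(g\bar Zg^\dagger Z)+o(1).
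$$

Apart from its first term, this is $O(1+\|h\|)$ uniformly. Dominated convergence thus applies to the Gaussian integral over $h$. That integral gives the factor $\alpha^{-r^2+\tau r/2}$ and replaces $(\omega,\beta)$ by $(\omega',\varrho)$.

The insertions are evaluated by Wick's theorem. The contractions of $p,\tilde p,p',\tilde p'$, multiplied by $-\sqrt u$, are bounded. Up to $O((1+\|h\|)/\sqrt u)$, they are built from finitely many quadratic forms in $(Q,\bar Q)$ whose kernels have bounded operator norm. We call these the *frame forms*. If we replace the frame forms by their $\mathbf P$-means, the nonzero contractions are

$$
C_{pp'}=-\alpha\bar g,\qquad C_{\tilde p\tilde p'}=-\beta\bar g,\qquad C_{p\tilde p}=\tau\gamma\,\Omega^T,\qquad C_{p'\tilde p'}=\bar\gamma\,\Omega
$$

and their antisymmetric partners, each tensored with $1_r$.

Inserting all of $p$ and $p'$ gives a factor $u^{-r^2}\alpha^{2r^2}$. It also replaces $C_{\tilde p\tilde p'}$ by the Schur complement

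$$
C_{\tilde p\tilde p'}-C_{\tilde pp}C_{p'p}^{-1}C_{p'\tilde p'}=-\varrho\,\bar g .
$$

No other contraction remains. The second insertion therefore gives a polynomial $\mathcal P(g,\varrho\hat K)$ in the $\varrho\hat K_j$ and their conjugates, which depends only on $r$ and $\tau$.

Altogether,

$$
\mathbb E|\mathcal J|^2=c_r\,e^{r\mathcal L(u)}u^{\tau r/2}e^{-2\operatorname{Re}(\mu\operatorname{tr}T)}\,\Psi,\qquad|\Psi|\le C\varpi^2. \tag{B2}
$$

For fixed $(\hat S,T)$, if the frame forms approach their means, then

$$
\Psi\to\alpha^{r^2+\tau r/2}e^{-\operatorname{Re}(\omega'\operatorname{tr}T^2)}\int_{\mathcal G}e^{\frac\varrho2\operatorname{tr}(g\bar Zg^\dagger Z)}\mathcal P(g,\varrho\hat K)\,dg. \tag{B3}
$$

### 3. Average over the frame

Insert (B2) into (B1). The powers of $u$ cancel, since $r^2/2-D+\tau r/2=0$. We obtain $c_r\int d\hat S\,d\hat M\,f(T)\,\mathcal I[\Psi]$, where

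$$
\mathcal I[\Psi]=\mathbf E\Big[\delta(\Gamma)\,\delta(\sqrt uQ^TBQ-\hat S)\,e^{2\operatorname{Re}\operatorname{tr}\mathcal NT-\|T\|^2+\frac12\|Q^TAQ-M\|^2}\,\Psi\Big]
$$

and $\mathcal N=Q^\dagger A^\dagger BQ-\mu$. We first show that, for every $m$ and all sufficiently large $u$,

$$
\mathcal I[1]\le C_m(1+\|\hat S\|+\|T\|)^{-m}. \tag{B4}
$$

We shall use the following consequence of the concavity of the logarithm. If $\sum_a\lambda_a^2\ge cx^2$ and $\max_a|\lambda_a|\le Cx/\sqrt u$, then, for large $u$,

$$
\prod_a(1+\lambda_a^2)\ge(1+x^2/u)^{c'u}\ge c_m(1+x)^m. \tag{B5}
$$

Rotate the frame so that $T$ is upper triangular. Linearize $e^{\|Q^T\Delta\|^2/2}$ by a Gaussian integral over upper triangular matrices $\Lambda$, with zero diagonal if $\tau=-1$. Using the constraints, we get

$$
\mathcal I[1]=c_r\frac{e^{-2\operatorname{Re}(\mu\operatorname{tr}T)}}{(\det R)^r}\int d\Lambda\int\frac{dQ}{\pi^{rN}}\,e^{-\mathcal Q(Q)}\,\delta(\Gamma)\,\delta(\sqrt uQ^TBQ-\hat S), \tag{B6}
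$$

$$
\mathcal Q(Q)=u\|Q\|^2+\|AQ-BQT+\bar Q\Lambda\|^2+\|Q\operatorname{diag}\Lambda\|^2 .
$$

Let $e_i$ be one plus the largest modulus of an entry of $T$ or $\Lambda$ in the first $i$ columns, and let $e_0=1$. Let $n_i$ be the integral over the first $i$ columns $q_1,\dots,q_i$ of $Q$, keeping only their terms in $\mathcal Q$ and omitting the delta functions.

Column $i$ involves the earlier columns only through

$$
v_i=\sum_{j<i}(T_{ji}Bq_j-\Lambda_{ji}\bar q_j).
$$

Let $s_a$ be the singular values of $A-z_iB$. For $v_i=0$, Takagi's decomposition shows that the integral over $q_i$ is

$$
\prod_a\big((u+s_a^2)^2+4u|\Lambda_{ii}|^2+4|\Lambda_{ii}|^4\big)^{-1/2}\le C_m\det R\;e^{2\operatorname{Re}(\mu z_i)}(1+|\Lambda_{ii}|)^{-m}.
$$

The inequality uses (B5) and a Taylor expansion of $\log\det$ in $z_i$. For $\tau=-1$ it holds with $\Lambda_{ii}=0$.

A nonzero $v_i$ multiplies this integral by the exponential of minus the minimum of the column's quadratic expression. That minimum is at least

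$$
c\min_q\big(u\|q\|^2+\|Aq-v_i\|^2\big)=c\,u\,v_i^\dagger\bar Rv_i .
$$

The earlier columns have covariance at least $c\,e_{i-1}^{-2}R\otimes1$. Let $x$ be the largest modulus of an off-diagonal entry in column $i$, divided by $e_{i-1}$. In variables whitened by this lower bound, the real-linear map $\sqrt u\,\bar R^{1/2}v_i$ has operator norm at most $Cx/\sqrt u$. Its squared Hilbert–Schmidt norm is at least $c\min(\alpha,\beta)x^2$, because its linear and antilinear parts are orthogonal. Hence (B5) gives

$$
n_i/n_{i-1}\le C_m\det R\;e^{2\operatorname{Re}(\mu z_i)}(e_i/e_{i-1})^{-m}.
$$

Multiplying these bounds cancels the prefactor in (B6) and leaves $C_me_r^{-m}$.

It remains to bound the density of $(\Gamma,\sqrt uQ^TBQ)$ under the normalized weight $e^{-\mathcal Q}$. The covariance of this weight lies between $(1+Ce_r/\sqrt u)^{\mp2}$ times that of $\mathbf P$. Under $\mathbf P$, the linear combination of these forms with coefficient vector $t$ has whitened eigenvalues that satisfy the hypotheses of (B5) with $x=|t|$. The characteristic function is therefore at most $C_m(1+|t|/e_r^2)^{-m}$.

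So the density is bounded and Lipschitz, with constants polynomial in $e_r$. By the same comparison of covariances, every moment of $\sqrt uQ^TBQ$ is bounded by a polynomial in $e_r$. The density thus decays faster than any power of $\|\hat S\|$, at a cost polynomial in $e_r$. Integrating over $\Lambda$ proves (B4).

We now fix $(\hat S,T)$ and compute the limit. Under $\mathbf P$, the forms $\Gamma$, $\mathcal N$, $\sqrt uQ^TBQ$ and $Q^TAQ$ have bounded variances and whitened operator norms $O(u^{-1/2})$. Their cumulants of order three and higher tend to zero. For fixed $\Lambda$, the weight is the exponential of a linear function of these forms. Fourier inversion and the bounds just proved therefore allow us to replace them by Gaussians in $\mathcal I[1]$.

The same argument applies with $\sqrt u$ times the centered frame forms included. It shows that the frame forms approach their means under the weighted, conditioned law, so that (B3) applies.

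By phase invariance, the pair $(\Gamma,\mathcal N)$ is asymptotically independent of the other two forms. Its covariances are

$$
\mathbf E\Gamma_{ij}\Gamma_{ji}=\alpha,\qquad\mathbf E\mathcal N_{ij}\Gamma_{ji}=\gamma,\qquad\mathbf E|\mathcal N_{ij}|^2=1-\beta,\qquad\mathbf E\mathcal N_{ij}\mathcal N_{ji}=\omega .
$$

With $\delta(\Gamma)$, it contributes

$$
c_r\,\alpha^{-r^2/2}\exp\big[(1-\varrho)\|T\|^2+\operatorname{Re}(\omega'\operatorname{tr}T^2)\big].
$$

The pair $(\sqrt uQ^TBQ,\,Q^TAQ)$ has covariance $\begin{pmatrix}\beta&\gamma\\\bar\gamma&1-\alpha\end{pmatrix}$ times the covariance (2) on $\mathcal M$. Since $M\to0$, its weight is $e^{\|Q^TAQ\|^2/2}$. This weight has total mass $\alpha^{-D}$ and changes the variance of the first member to $\varrho$.

Combining these factors with (B3), we find that $\alpha$ and $\omega'$ cancel:

$$
\mathcal I[\Psi]\to c_r\,\varrho^{-D}e^{-\|\hat S\|^2/2\varrho-\varrho\|T\|^2}\int_{\mathcal G}e^{\frac\varrho2\operatorname{tr}(g\bar Zg^\dagger Z)}\mathcal P(g,\varrho\hat K)\,dg. \tag{B7}
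$$

The substitution $\hat S=\sqrt\varrho\,S'$, $T=T'/\sqrt\varrho$ leaves $\hat M$ unchanged and removes $\varrho$ from the resulting measure.

### 4. Integrability

To integrate (B7), we show that $\varpi^2$ times the bound (B4) is integrable. We claim that

$$
\varpi\le C(1+\|\hat S\|+\|T\|)^C\,|\det\hat S|^{-(r-r/l)}. \tag{B8}
$$

By a unitary congruence, take $\hat S=\operatorname{diag}(s_1,\dots,s_l)$ for $\tau=1$, or $\hat S=\bigoplus_is_i\,i\sigma^y$ for $\tau=-1$. Up to a constant, $\varpi$ is the supremum of $|\prod_j\phi(\mathbf m_j)|$ over linear functionals $\phi$ of norm one. This product is symmetric in the $z_j$, so it is a polynomial in $T$ of bounded degree.

It therefore suffices to prove (B8) on a ball of fixed radius around $\operatorname{diag}(1,\dots,l)\otimes1_{r/l}$, within the linear space $\hat S^{-1}\mathcal M$. On such a ball, $T$ is diagonalized by a matrix $V$ with $V$ and $V^{-1}$ bounded. The matrix $V^T\hat SV$ is block diagonal. Its blocks have sizes $\tilde s_i\le C\|\hat S\|$, with $\prod_i\tilde s_i^{\,r/l}\asymp|\det\hat S|$. In this basis, $\hat K_j$ vanishes on the block that belongs to $z_j$. Its minors are thus at most $C\prod(1+1/\tilde s_i)^{r/l}$, with the product taken over the other blocks. Multiplying over $j$ gives (B8).

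Put $\nu=2^{1-\tau}$. Rescaling the entries of $\hat M=\hat ST$ gives, for large $m$,

$$
\int(1+\|T\|)^{-m}d\hat M=C\,|\det\hat S|^{2(r-r/l)}\frac{\prod_is_i^2}{\prod_{i<j}(s_i^2+s_j^2)^\nu}.
$$

The radial part of $d\hat S$ is $\prod_{i<j}|s_i^2-s_j^2|^\nu\prod_id(s_i^2)$. All singular factors cancel, and dominated convergence applies. After scaling by $\sqrt\varrho$, every factorial moment measure thus converges to an absolutely continuous limit that depends only on $\tau$.

### 5. Class A

For $\tau=0$, take $r=l$ and the invariance condition $Q_\perp^\dagger YQ=0$. The matrix $T=Q^\dagger YQ$ is now unconstrained. The weight in (B1) is $e^{-\|QT-AQ\|^2}$, and $\mathcal J=\prod_j\det Q_\perp^\dagger(Y-z_j)Q_\perp$.

With $Z=\operatorname{diag}(z_j)$ and an $r\times r$ Ginibre matrix $\Phi$, the duality expresses $\mathbb E|\mathcal J|^2$ as the average of the determinant of

$$
\mathcal H=\begin{pmatrix}A-Z&\Phi\\-\Phi^\dagger&A^\dagger-\bar Z\end{pmatrix}
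$$

compressed to $Q_\perp$. The saddle estimates are unchanged, with $\mathcal G=U(r)$ and $\beta=\alpha$. The compression gives the determinant of the $Q$-block of $\mathcal H^{-1}$, which is asymptotic to

$$
u^{-r^2}(\alpha^2+|\gamma|^2)^{r^2}=u^{-r^2}(\alpha\varrho)^{r^2}.
$$

The integrals over $h$ and $\Gamma$ each give $(u/\alpha)^{r^2/2}$. Section 3 applies with $\Lambda$ and $\hat S$ omitted, and Sec. 4 is not needed. The limiting measure is

$$
c_r\,\varrho^{r^2}e^{-\varrho\|T\|^2}\int_{U(r)}e^{\varrho\operatorname{tr}(g\bar Zg^\dagger Z)}\,dg\;dT,
$$

and scaling again removes $\varrho$.

### 6. Convergence in law and normalization

To show that the limiting moments determine a process, it suffices to bound exponential moments when $A=0$. Let $x_1\le\dots\le x_{N'}$ be the squared singular values of $X$, with Kramers pairs counted once. Their density is proportional to

$$
\prod_{i<j}|x_i-x_j|^\nu\prod_ie^{-c_\tau x_i},
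$$

where $c_1=1/2$ and $c_0=c_{-1}=1$. Thus $x_1$ is exponential with rate $c_\tau N'$. It is independent of the differences $y_i=x_i-x_1$, $i\ge2$, whose density has the extra factor $\prod y_i^\nu$. Aomoto's formula [21] gives, for the elementary symmetric polynomials,

$$
\mathbb E\,\mathsf e_j(1/y)=\binom{N'-1}j\prod_{i=0}^{j-1}\frac{c_\tau}{\nu(1+i/2)}\le\frac{(CN)^j}{j!^2}.
$$

Let $\mathsf f(z)=\det(X-zB)/\det X$, with Pfaffians in place of determinants for $\tau=-1$. In the singular basis of $X$, the matrix $B$ becomes an invariantly distributed unitary $B'$, independent of the $x_i$. Expand $\mathsf f$ in principal minors of $B'$, or in principal Pfaffians.

Distinct terms are orthogonal, by invariance under diagonal phases. A minor of order $j$ has mean square at most $(Cj/N)^j$. This follows from the arithmetic–geometric mean inequality and from concentration on $U(N)$ [22] for the Hilbert–Schmidt norm of the submatrix. Consequently

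$$
\mathbb E\,\frac{|\mathsf f(z)|^2}{1+1/(Nx_1)}\le C\sum_{j\ge0}\frac{(Cj|z|^2)^j}{j!^2}<\infty .
$$

Since $\mathbb E(Nx_1)^{-1/3}$ is bounded, Hölder's inequality and Jensen's formula give $\mathbb E\,2^{\mathsf n/2}\le C$. Here $\mathsf n$ is the number of zeros in any fixed disk. The method of moments now gives convergence in law, for every admissible sequence $A$.

The limit is simple, because its factorial moment measures are absolutely continuous. It is stationary, because $A=-zB$ is admissible for every fixed $z$, with $\varrho=1$.

For $l=1$, the dominated convergence above holds at each $z$. We may therefore compute the limiting density at $z=0$ with $A=0$. A zero near the origin has modulus asymptotic to $\sqrt{x_1}/|B'_{11}|$, with $B'_{12}$ in place of $B'_{11}$ for $\tau=-1$. The density there is $\pi^{-1}c_\tau N'$ times the mean square of that entry. This mean square is $2/(N+1)$, $1/N$ and $1/(N-1)$ for $\tau=1,0,-1$. The limiting densities are thus $1/\pi$, $1/\pi$ and $1/2\pi$, which gives the stated normalization. ∎
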